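# HOW FAR MOMENTS CAN IMPROVE THE EXPECTED VALUE SOLUTION OF A STOCHASTIC LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

Consider a two-stage linear program whose right-hand side has an arbitrary distribution on an $m$-dimensional cube. Assume that first-stage costs are nonnegative, that every nonzero discrepancy can be corrected at positive cost, and that reversing a discrepancy multiplies this cost by at most $\alpha$. The expected value solution is then within a factor $\alpha+2$ of optimal. We show that, for $m\ge5$, no finite list of generalized moments fixed before the program guarantees a factor below $\alpha+2-(\alpha+1)/(m-3)$. For $m>\alpha$, the mean alone guarantees $\alpha+2-(\alpha+1)/(m+1)$. If the recourse cost has condition number at most $\kappa$, on the other hand, finitely many continuous moment functions guarantee any prescribed factor above 1. For a fixed factor in $(1,\alpha+2)$ and large fixed $m$, the number required grows as $\kappa^{m+O(1)}$. Finally, we give a program with $4m$ recourse activities for which the expected value solution guarantees a factor 2, while any fixed smaller factor requires $\exp(\Omega(m^{1/3}))$ moments, even if they are designed for that program.

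In [14] Madansky compares the optimal value of Dantzig's two-stage problem [7] with two numbers obtained from the mean of the right-hand side $b$. If $C(b,x)$ is the cost of the decision $x$, and $\bar x(Eb)$ minimizes $C(Eb,x)$, his inequalities include

$$\min_x C(Eb,x)\le\min_x EC(b,x)\le EC(b,\bar x(Eb)).$$

He relates the cases of equality to the certainty equivalents of Simon [19] and Theil [21]. In a footnote he places these within Reiter's theory of surrogates [17], in which the distribution is replaced by finitely many expectations $ES_1(b),\dots,ES_n(b)$. The mean is the simplest such surrogate. We ask how much better a decision can be guaranteed with a longer one, when both the functions $S_i$ and the use made of their expectations are at our disposal.

For the problems described in the abstract, the answer is that almost nothing is gained in the worst case, provided that the list, like the mean, is to serve every such problem. We then find nearly how many functions are needed when the conditioning of the problem is restricted. Last, we treat lists designed for a single problem.

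Generalized moments have long been used to bound stochastic programs; see Birge and Wets [4] and the survey [15]. The closest impossibility results known to us concern power moments. Cristi, Russo and Zhang [6] use distributions of unbounded support to show that all power moments together may fail to secure any positive fraction of a newsvendor's optimal profit. Megow, Stein and Verschae [16] give a lower bound for a search problem with finitely many power moments. Our lower bounds allow arbitrary bounded Borel functions. The distinction matters, since irregular functions will turn out to do what no list of smooth ones can.[^1]

Let us first fix the problem. The decision $x$ lies in a nonempty polyhedron $X$, which includes any nonrandom constraints, and $c'x\ge0$ on $X$. The cost is

$$C(b,x)=c'x+Q(b-Ax),\qquad Q(z)=\min\{f'y: By=z,\ y\ge0\}.$$

We assume throughout that $Q$ is finite on $\mathbb R^m$ and positive except at the origin. It is then subadditive and positively homogeneous. Conversely, every polyhedral function with these properties is a recourse function: take the vertices of $\{Q\le1\}$ as the columns of $B$, each with cost 1. Writing $|z|$ for the Euclidean norm, we say that the problem has *asymmetry* at most $\alpha$ and *condition number* at most $\kappa$, where $\alpha,\kappa\ge1$, if

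$$Q(-z)\le\alpha Q(z)\ \text{ for all } z,\qquad \max_{|z|=1}Q(z)\le\kappa\min_{|z|=1}Q(z).$$

The vector $b$ takes values in $I=[-1,1]^m$, and its components may be dependent. Put $V=\min_x EC(b,x)$. The minimum is attained, because the objective is a continuous coercive function of $(c'x,Ax)$, which ranges over a closed polyhedron.

A *list* of length $n$ is a vector $S=(S_1,\dots,S_n)$ of bounded Borel functions on $I$. It *achieves the ratio* $r$ for a given problem if some rule assigns to each possible value of $ES(b)$ a decision $x\in X$ so that

$$EC(b,x)\le rV\quad\text{for every distribution of } b \text{ on } I.$$

The rule may use all the data of the problem and any amount of computation. Randomizing the decision does not help, since $C$ is convex in $x$. We shall repeatedly meet the numbers

$$r_k=\alpha+2-\frac{\alpha+1}{k}.$$

We begin with what the mean can do. Let $x^*$ be optimal and put $u=Ax^*$. Subadditivity and Jensen's inequality give

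$$EQ(b-Eb)\le EQ(b-u)+\alpha Q(Eb-u)\le(\alpha+1)V.$$

Consequently, for every $x\in X$,

$$C(Eb,x)\le EC(b,x)\le C(Eb,x)+(\alpha+1)V.\tag{1}$$

This is the familiar comparison of a mean with a median. A small refinement comes from Helly's theorem, in the manner of Bohnenblust's bound on the radius of a set in a normed space [5].

**Theorem 1:** *For a problem of asymmetry at most $\alpha$, every expected value solution satisfies $EC(b,\bar x(Eb))\le(\alpha+2)V$. The factor can be replaced by $\alpha+1$ when $\min_x C(Eb,x)=0$. If $m>\alpha$, the list $S(b)=b$ achieves the ratio $r_{m+1}$.*

*Proof:* The first two assertions follow from (1). For the third, fix a mean $p$ and put $\Delta=(\alpha+1)/(m+1)<1$. To each distribution with mean $p$ associate the compact convex set

$$\{Ax: x\in X,\ EC(b,x)\le r_{m+1}V\}\subset\mathbb R^m.$$

If these sets have a common point $u$, a cheapest $x\in X$ with $Ax=u$ is the required decision. By Helly's theorem it suffices to consider $m+1$ distributions. Let their optimal values be $V_j$ and their optimal decisions $x_j$.

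If some $V_j$ is zero, then $\min_xC(p,x)=0$, and $\bar x(p)$ serves because $\alpha+1<r_{m+1}$. Otherwise choose $H>0$, by continuity, so that the weights

$$w_j=\frac{(H/V_j-1+\Delta)^+}{\alpha+1}$$

sum to 1. Then

$$\sum_jw_jV_j=H\sum_j\frac{w_j}{1-\Delta+(\alpha+1)w_j}\le H,$$

since by concavity the last sum is greatest at equal weights, where it is 1.

By (1), the decision $x_l$ costs at most $V_l+(\alpha+1)V_j$ under the $j$th distribution, while $x_j$ costs $V_j$. Hence $\sum_l w_lx_l$ costs at most $H+(1-w_j)(\alpha+1)V_j$. As $H\le(1-\Delta+(\alpha+1)w_j)V_j$, this is at most $r_{m+1}V_j$. ∎

The obstacle to doing better is already present in a small allocation problem. One unit is to be divided among $k\ge2$ activities, with shortage cost $\alpha$ and surplus cost 1. Thus $x$ lies in the simplex $\Sigma_k$ spanned by the unit vectors $e_1,\dots,e_k$, and the recourse function is

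$$q(z)=\sum_{i=1}^k(\alpha z_i^++z_i^-),\qquad |z|\le q(z)\le\alpha\sqrt k\,|z|.$$

For $0<\varepsilon<1/2$, let $\lambda_j$ put mass $1-\varepsilon$ at $e_j$ and mass $\varepsilon$ at $-(1-\varepsilon)e_j/\varepsilon$. Each $\lambda_j$ has mean zero, and for $x\in\Sigma_k$,

$$\int q(z-x)\,d\lambda_j(z)=1+(1-\varepsilon)(\alpha+1)(1-x_j).\tag{2}$$

Each distribution has optimal value 1, but every decision costs at least $(1-\varepsilon)r_k$ under one of them.

We must make these distributions indistinguishable to an arbitrary list, at little extra cost. The first step makes their Fourier transforms agree near the origin. That distinct distributions can do so is classical [9, Ch. XV].

**Lemma 1:** *Let $\lambda_1,\dots,\lambda_k$ be finitely supported probability measures on $\mathbb R^d$ with a common mean, and let $\varepsilon>0$. There are $\omega>0$ and nonnegative measures $\rho_j$ with $\int(1+|z|)\,d\rho_j\le\varepsilon$ such that the Fourier transforms of the measures $\tau_j=\lambda_j+\rho_j$ coincide on $\{|\xi|\le\omega\}$.*

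*Proof:* Take a real Schwartz function $\psi$ whose Fourier transform equals 1 on the unit ball. Put $\psi_\omega(z)=\omega^d\psi(\omega z)$ and $g_j=\psi_\omega*(\lambda_j-\lambda_1)$. Let a ball of radius $R$ about the origin contain all the supports. The signed measure $\lambda_j-\lambda_1$ annihilates affine functions, so Taylor's formula with integral remainder gives, as $\omega\to0$,

$$\int(1+|z|)|g_j(z)|\,dz\le R^2\sup_{|w|\le R}\int(1+|z|)\,\|\nabla^2\psi_\omega(z-w)\|\,dz=O(\omega).$$

Let $\rho_j$ have density $\sum_l|g_l|-g_j$, with $\omega$ small. For $|\xi|\le\omega$ we have $\hat g_j=\hat\lambda_j-\hat\lambda_1$, so $\hat\lambda_j+\hat\rho_j$ does not depend on $j$ there. ∎

The second step turns approximate agreement of Fourier transforms into exact agreement of the expectations of a list. It is a spectral argument of the kind used to bound approximate rank (cf. Sherstov [18]).

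**Lemma 2:** *Let $t$ be a random index. For each $t$ let there be given a recourse function $Q_t$ with $Q_t(z)\le M|z|$, a polyhedron $X_t\subset\mathbb R^m$, and finite nonnegative measures $\nu_1^t,\dots,\nu_k^t$ on $\mathbb R^m$ depending measurably on $t$. Suppose that, for positive constants $a,a^*,L,\eta$:*

*(i) for each $t$ and $j$, some $u\in X_t$ with $|u|\le L$ has $\int Q_t(z-u)\,d\nu_j^t\le a$;*

*(ii) for each $t$ and $x\in X_t$, $\ \max_j\int_{|z|\le L}Q_t(z-x)\,d\nu_j^t\ge a^*$;*

*(iii) for each $j$ and $\xi$, $\ E_t|\hat\nu_j^t(\xi)-\hat\nu_1^t(\xi)|^2\le\eta^2$.*

*Let $\varepsilon>0$ and $r(a+\varepsilon)<a^*$. Suppose that a list of length $n$ achieves $r$ for every problem with $c=0$, $A$ the identity, recourse function $Q_t$, and $X$ a translate of a positive multiple of $X_t$. Then*

$$n+1\ge\frac{\varepsilon^2}{128\,k\,m^3M^2L^2\eta^2}.$$

*Proof:* Dilating $b$ and $X$ together leaves all ratios unchanged. We may therefore replace $I$ by $G=[-2mL,2mL]^m$. Let $\gamma$ be the uniform probability measure on $G$. Choose an orthonormal basis $\{h_i\}$ of the span of $1,S_1,\dots,S_n$ in $L^2(\gamma)$. It has at most $n+1$ members, which we represent by bounded Borel functions vanishing off $G$. Outside a null set $Z\subset G$, each of $1,S_1,\dots,S_n$ equals its expansion in this basis.

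Let $p$ be independent of $t$ and uniform on $(1-\frac1{2m})G$. This cube has at least half the volume of $G$, and $p+z\in G$ whenever $|z|\le L$. Put

$$d_{ij}(t,p)=\int h_i(p+z)\,d(\nu_j^t-\nu_1^t)(z).$$

Plancherel's theorem and (iii) give

$$E_t\int_{\mathbb R^m}d_{ij}(t,p)^2\,dp\le\eta^2\int_{\mathbb R^m}h_i^2=\eta^2\operatorname{vol}G.$$

Hence $E\sum_{i,j}d_{ij}^2\le2k(n+1)\eta^2$. By Fubini's theorem, almost surely $\nu_j^t(Z-p)=0$ for all $j$. Fix $(t,p)$ with this property and with $\sum_{i,j}d_{ij}^2\le2k(n+1)\eta^2$.

Set $\phi_j=\sum_id_{ij}h_i$ and $\phi=(\sum_j\phi_j^2)^{1/2}$. The measure $\sigma_j=(\phi-\phi_j)\gamma$ is nonnegative, and its mass is at most

$$2\|\phi\|_{L^2(\gamma)}\le\beta:=\eta\sqrt{8k(n+1)}.$$

Obtain $\mu_j$ by translating $\nu_j^t$ by $p$, restricting it to $G$, and adding $\sigma_j$. Then

$$\int h_i\,d\mu_j=\int h_i(p+z)\,d\nu_1^t(z)+\int h_i\phi\,d\gamma,$$

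which does not depend on $j$. No $\mu_j$ charges $Z$. The $\mu_j$ therefore have the same total mass, which is positive by (ii), and the same integrals of $S$. The rule for the problem $(Q_t,\ p+X_t)$ must make one decision for all $k$ normalized measures.

By (ii), that decision has integrated cost at least $a^*$ under some $\mu_j$. By (i), some decision $p+u\in G$ has integrated cost at most $a+4m^{3/2}LM\beta$ under the same $\mu_j$, since $G$ has diameter $4m^{3/2}L$. Thus $a^*\le r(a+4m^{3/2}LM\beta)$. It follows that $4m^{3/2}LM\beta>\varepsilon$, which gives the stated bound. ∎

We now place the allocation problem in a random subspace and add Gaussian noise in the orthogonal directions, where recourse will be cheap. Hiding a distribution in this way is an idea used for statistical queries by Diakonikolas, Kane and Stewart [8].

Fix $k\ge2$ and $1\le r<r_k$, and let $m\ge k+3$. Choose $\varepsilon\in(0,1/2)$ so that $r(1+3\varepsilon)<(1-\varepsilon)^2r_k$. Apply Lemma 1 to the measures in (2), with tolerance $\varepsilon/(\alpha\sqrt k)$. The resulting $\tau_j$ have mass at most 2 and satisfy $\int q(z-e_j)\,d\tau_j\le1+\varepsilon$. The number $\omega$ depends only on $\alpha,k,r$.

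Put $M=\alpha\sqrt k+2$ and suppose $\kappa\ge M$. Take a polyhedral norm on $\mathbb R^{m-k}$ with $|w|\le\|w\|\le2|w|$. The random index is a uniformly distributed orthogonal matrix $U$. Writing $U'z=(z_1,z_2)\in\mathbb R^k\times\mathbb R^{m-k}$, define

$$Q_U(z)=q(z_1)+\frac M\kappa\|z_2\|,\qquad X_U=U(\Sigma_k\times\{0\}).$$

We have $(M/\kappa)|z|\le Q_U(z)\le M|z|$. The condition number is thus at most $\kappa$, and the asymmetry is at most $\alpha$.

Let $W\in\mathbb R^{m-k}$ have independent centered normal components with standard deviation $s=\varepsilon\kappa/(4M\sqrt m)$. Let $\nu_j^U$ be the image under $U$ of the product of $\tau_j$ and the law of $W$. The noise adds at most $2(M/\kappa)\cdot2s\sqrt m=\varepsilon$ to the cost, so (i) holds with $a=1+2\varepsilon$ and $u=U(e_j,0)$. The atoms of $\lambda_j$ have length at most $1/\varepsilon$, and $|W|\le\kappa$ with probability at least $1-\varepsilon$ by Markov's inequality. By (2), condition (ii) holds with $L=2\kappa/\varepsilon$ and $a^*=(1-\varepsilon)^2r_k$.

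For (iii), the difference of transforms vanishes when $|\xi|\le\omega$. Otherwise write $U'\xi=(\xi_1,\xi_2)$ and $T=|\xi_2|^2/|\xi|^2$. The squared modulus of the difference is at most $16\exp(-s^2\omega^2T)$. The variable $T$ has the beta distribution with parameters $(m-k)/2$ and $k/2$. Bounding the factor $(1-T)^{k/2-1}$ in its density by 1, we find

$$E\,e^{-s^2\omega^2T}\le\frac{\Gamma(m/2)}{\Gamma(k/2)}\,(s\omega)^{-(m-k)}\le\left(\frac{\sqrt m}{s\omega}\right)^{m-k},$$

where the second step uses $(\log\Gamma)'(y)\le\log y$. So we may take $\eta^2=16\,(4Mm/(\varepsilon\omega\kappa))^{m-k}$.

Lemma 2 now gives $n+1\ge c_1m^{-5}(c_2\kappa/m)^{m-k-2}$, with $c_1,c_2>0$ depending only on $\alpha,k,r$. Since $m\le(k+3)2^{m-k-2}$, the factor $c_1m^{-5}$ can be absorbed in $c_2$. Once the resulting bound is at least 2, halving $c_2$ lets us replace $n+1$ by $n$. This establishes our main result, whose last sentence follows on taking $k=m-3$ and letting $\kappa\to\infty$.

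**Theorem 2:** *Let $\alpha\ge1$, $k\ge2$ and $1\le r<r_k$. There is a constant $K=K(\alpha,k,r)$ with the following property. If $m\ge k+3$ and $\kappa\ge Km$, every list that achieves $r$ for all problems of asymmetry at most $\alpha$ and condition number at most $\kappa$ has length*

$$n\ge\left(\frac{\kappa}{Km}\right)^{m-k-2}.$$

*In particular, for $m\ge5$, no finite list achieves a ratio below $r_{m-3}$ for all problems of asymmetry at most $\alpha$.*

It is not evident that any finite list suffices for bounded $\kappa$. A fine partition of $I$ gives a small absolute error, but $V$ may be arbitrarily small. We need an approximation of $Q(b-u)$ by a finite sum $\sum_i a_i(u)S_i(b)$ with small *relative* error, however close $b$ is to $u$. This is Reiter's separable form, without his positivity conditions.

For $Q(z)=|z|$ on the line, such an approximation follows from the finite-dimensional quasi-helices of Kahane [11] and Talagrand [20]. As in Assouad's embedding theorem [1], we shall let one function carry infinitely many widely separated scales. Squared differences of such functions give only symmetric kernels, so we use products of three differences as well. We first reduce $Q$ to a single scale.

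**Lemma 3:** *For $0<\varepsilon<1$ there is an integer $D\le K(\varepsilon)\sqrt m\,\kappa\log(2m\kappa)$ with the following property. For each recourse function with $|z|\le Q(z)\le\kappa|z|$ there is a real trigonometric polynomial $P$, of degree at most $D$ in each variable, such that $|P|\le1$, $P(0)=0$, $\nabla P(0)=0$, and*

$$\Big|\sum_{j\in\mathbb Z}2^jP(2^{-j}z)-Q(z)\Big|\le\varepsilon Q(z)\quad\text{for all } z.$$

*Proof:* Put $\delta=\varepsilon/22$. Let $g$ be the tent function that vanishes outside $[\delta,4\delta]$ and has its peak $g(2\delta)=2\delta$. Then $\sum_j2^jg(2^{-j}y)=y$ for $y\ge0$, as one checks at the breakpoints. Let $P_0$ be the periodic extension of $g(Q(z))$ from $[-\pi,\pi]^m$. It takes values in $[0,2\delta]$ and has Lipschitz constant at most $2\kappa$.

Put $M=\lceil2\pi\sqrt m\,\kappa/\delta^2\rceil$ and $D=\ell M$, with the positive integer $\ell$ to be chosen. The function

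$$\left(\frac{\sin(My/2)}{M\sin(y/2)}\right)^{2\ell}$$

is a nonnegative trigonometric polynomial of degree at most $D$, equal to 1 at the origin. Its mean bounds each of its Fourier coefficients and so is at least $1/(2D+1)$. For $2\pi/M\le|y|\le\pi$ the function is at most $4^{-\ell}$. Let $Y$ have $m$ independent components with density proportional to this function on $[-\pi,\pi]$. Then

$$\Pr(|Y|>\delta^2/\kappa)\le\zeta:=m(2D+1)4^{-\ell}.$$

Put $\beta=2\zeta+mD\sqrt{2\zeta}$. The number $mD^2\beta$ is at most $2^{-\ell}$ times a fixed polynomial in $m\ell M$. We can therefore choose $\ell\le K(\varepsilon)\log(2m\kappa)$ so that $mD^2\beta\le\delta^2$.

The trigonometric polynomial $P_1(z)=EP_0(z-Y)$ satisfies $0\le P_1\le2\delta$ and $|P_1-P_0|\le2\delta^2+\zeta$. Also $P_1(z)\le\zeta$ when $Q(z)\le\delta/2$. By Bernstein's inequality its second partial derivatives are bounded by $D^2$. Since $P_1\ge0$ and $P_1(0)\le\zeta$, it follows that $|\partial_hP_1(0)|\le D\sqrt{2\zeta}$. Define

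$$P(z)=P_1(z)-P_1(0)-\sum_{h=1}^m\partial_hP_1(0)\sin z_h.$$

Then $P$ and its gradient vanish at the origin, and everywhere

$$|P|\le3\delta,\qquad|P-P_0|\le3\delta^2,\qquad|P(z)|\le mD^2|z|^2.$$

Moreover $|P(z)|\le\beta$ when $Q(z)\le\delta/2$.

For $z\ne0$, split the sum $\sum_j2^j|P(2^{-j}z)-g(Q(2^{-j}z))|$ into three parts. The terms with $Q(2^{-j}z)>1$ total at most $3\delta\cdot2Q(z)$. If $\delta/2<Q(2^{-j}z)\le1$, then $P_0=g\circ Q$ at $2^{-j}z$, and these terms total at most $3\delta^2\cdot4Q(z)/\delta$. The remaining terms total at most

$$\sum_j\min\big(2^j\beta,\ 2^{-j}mD^2|z|^2\big)\le4\sqrt{mD^2\beta}\,|z|\le4\delta Q(z).$$

The three bounds add up to $22\delta Q(z)$. ∎

**Theorem 3:** *For $0<\varepsilon<1$, $m\ge1$ and $\kappa\ge1$ there are $n\le(K(\varepsilon)m^2\kappa)^{m+1}$ continuous functions $S_i$ on $\mathbb R^m$ with the following property. For every recourse function of condition number at most $\kappa$ there are continuous functions $a_i$ such that*

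$$\Big|\sum_{i=1}^na_i(u)S_i(b)-Q(b-u)\Big|\le\varepsilon Q(b-u)\quad\text{for all } b,u\in\mathbb R^m.$$

*For every problem with such a recourse function, the number*

$$\tilde V=\min_{x\in X}\Big\{c'x+\sum_ia_i(Ax)\,ES_i(b)\Big\}$$

*satisfies $(1-\varepsilon)V\le\tilde V\le(1+\varepsilon)V$, and the list achieves the ratio $(1+\varepsilon)/(1-\varepsilon)$.*

*Proof:* Scale $Q$ so that $|z|\le Q(z)\le\kappa|z|$, and take $P$ from Lemma 3 with tolerance $\varepsilon/2$. For a tuple $\Xi=(\xi_1,\dots,\xi_d)$ of integer vectors with sum zero, put $T_\Xi(z)=\prod_l(e^{\mathrm i\xi_l'z}-1)$. We use the pairs $(\xi,-\xi)$ and the triples $(\xi,v,-\xi-v)$, where $\xi\in\{-D,\dots,D\}^m$ and $v$ is plus or minus a coordinate vector. There are at most $(2m+1)(2D+1)^m$ of these, and

$$T_{(\xi,-\xi)}(z)=2-2\cos\xi'z,\qquad T_{(\xi,v,-\xi-v)}(z)=2\mathrm i\,[\sin\xi'z+\sin v'z-\sin(\xi+v)'z].$$

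Because $P(0)=0$ and $\nabla P(0)=0$, the Fourier expansion of $P$ is a combination of the functions $\cos\xi'z-1$ and $\sin\xi'z-\sum_h\xi_h\sin z_h$, with coefficients of modulus at most 1. Each function of the second kind telescopes along a lattice path of at most $mD$ steps from $0$ to $\xi$. Therefore

$$P=\sum_\Xi w_\Xi T_\Xi,\qquad\sum_\Xi|w_\Xi|\le mD(2D+1)^m.$$

Let $J$ be a positive integer. For a residue $s$ modulo $J$ and $d\in\{2,3\}$, define

$$F_{s,d,\xi}(b)=\sum_{j\equiv s\ (\mathrm{mod}\ J)}2^{j/d}\big(\exp(\mathrm i2^{-j}\xi'b)-1\big).$$

The sum runs over positive and negative $j$ and converges absolutely and locally uniformly. For a tuple $\Xi$ of length $d$, put

$$H_\Xi(b,u)=\sum_{s=0}^{J-1}\ \prod_{l=1}^d\big(F_{s,d,\xi_l}(b)-F_{s,d,\xi_l}(u)\big).$$

This vanishes when $b=u$. Let $z=b-u\ne0$, and expand the products as sums over indices $j_1,\dots,j_d$. In the terms with all indices equal, the phases depending on $u$ cancel, because $\sum_l\xi_l=0$. These terms sum to $\sum_j2^jT_\Xi(2^{-j}z)$.

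To bound the other terms, put $\Lambda=\sqrt m\,(D+1)$ and $j_0=\log_2(\Lambda|z|)$. A factor with index $j$ has modulus at most

$$2^{j/d}\min(2,\,2^{j_0-j})\le2\,(\Lambda|z|)^{1/d}\,2^{-|j-j_0|/3}.$$

If the indices are congruent modulo $J$ but not all equal, one of them is at distance at least $J/2$ from $j_0$. Summing geometric series, we see that these terms total at most $K_02^{-J/6}\Lambda|z|$, where $K_0$ is an absolute constant.

We can choose $J\le K(\varepsilon)\,m\log(2m\kappa)$ so that $K_02^{-J/6}\Lambda\,mD(2D+1)^m\le\varepsilon/2$. Then the real part of $\sum_\Xi w_\Xi H_\Xi(b,u)$ differs from $Q(z)$ by at most $\varepsilon Q(z)$.

Each product in $H_\Xi$ is a sum of at most eight terms, each a function of $u$ times a function of $b$. Take as the $S_i$ the real and imaginary parts of these functions of $b$. They do not depend on $Q$. Their number is at most $16J(2m+1)(2D+1)^m$, which gives the stated bound because $(\log y)^{m+1}\le(m+1)!\,y$ for $y\ge1$.

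Finally, since $c'x\ge0$, the objective defining $\tilde V$ lies between $(1-\varepsilon)EC(b,x)$ and $(1+\varepsilon)EC(b,x)$. Its minimum is attained for the same reason as $V$, and a minimizer is the required decision. ∎

The functions just constructed are built from series of Weierstrass type. Some such irregularity is unavoidable.[^2]

**Theorem 4:** *Let $m\ge2$, and let the list $S$ be differentiable at one interior point of $I$. For each $r<r_m$ there is a problem of asymmetry at most $\alpha$ and condition number at most $\alpha\sqrt m$ for which $S$ does not achieve $r$.*

*Proof:* Call the point $p$. Use the allocation problem with $k=m$ and $X=p+h\Sigma_m$, where $h>0$ is small, and choose $\varepsilon$ with $(1-\varepsilon)r_m>r$. Let $\lambda_j^h$ be the image of $\lambda_j$ under $z\mapsto p+hz$. Since $\lambda_j$ has mean zero and finite support, $\int S\,d\lambda_j^h=S(p)+o(h)$.

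Fix points $b_l\in I$ such that the vectors $(1,S(b_l))$ form a basis for the span of all the vectors $(1,S(b))$. Then

$$\int(1,S)\,d(\lambda_j^h-\lambda_1^h)=\sum_ld_{jl}\,(1,S(b_l)),\qquad d_{jl}=o(h).$$

Add to $\lambda_j^h$ the mass $\max_i|d_{il}|-d_{jl}$ at each $b_l$. The resulting measures have equal mass and equal integrals of $S$. By (2), each has optimal integrated cost at most $h+o(h)$, while every decision costs at least $(1-\varepsilon)r_mh$ under one of them. Taking $h$ small proves the assertion. ∎

Theorem 4 applies to power moments and to all Lipschitz functions. It also applies to the cell probabilities and partial first moments of any fixed finite polyhedral partition.

In Theorems 2 and 4 the problem was chosen after the list. Let us now fix the problem first. We use Kashin's theorem [12], in the following form (see [3, Lecture 4]). There is an absolute constant $c_0>0$ such that, for every $m$, two orthonormal bases $a_1,\dots,a_m$ and $a_{m+1},\dots,a_{2m}$ of $\mathbb R^m$ can be found with

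$$\sum_{i=1}^{2m}|a_i'\xi|\ge c_0\sqrt m\,|\xi|\quad\text{for all }\xi.$$

Let $B$ have the $4m$ columns $\pm a_i$, each with cost 1. Let $c=0$ and $X=\mathbb R^m$, and let $A$ be the identity. Call this problem $\mathcal K_m$. Its recourse function is a norm with $|z|\le Q(z)\le\sqrt m\,|z|$. By Theorem 1, the expected value solution $x=Eb$ achieves the ratio 2.

**Theorem 5:** *For each $r\in[1,2)$ there is $\theta>0$ such that, for all sufficiently large $m$, every list that achieves $r$ for the single problem $\mathcal K_m$ has length at least $\exp(\theta m^{1/3})$.*

*Proof:* By considering basic solutions, we see that $\{Q\le1\}$ is covered by at most $4^m$ cross-polytopes, each generated by $m$ of the $a_i$. Each has volume at most $2^m/m!$, so $\{Q\le1\}$ has volume at most $(8e/m)^m$. A standard normal vector $g$ has density below 1, and hence $\Pr(Q(g)\le m/50)\le1/2$.

Our random index is $v=g/Q(g)$, conditioned on $Q(g)>m/50$. Then $|v|\le Q(v)=1$, and for $\omega>0$ and $\xi\neq0$,

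$$\Pr(|v'\xi|>\omega)\le4\exp\left(-\frac{\omega^2m^2}{5000\,|\xi|^2}\right).\tag{3}$$

Choose $\varepsilon\in(0,1/2)$ with $r(1+4\varepsilon)<2(1-\varepsilon)^2$. On the real line, let $\lambda_1$ put mass $1-\varepsilon$ at $1$ and mass $\varepsilon$ at $-(1-\varepsilon)/\varepsilon$, and let $\lambda_2$ be its reflection. Take $\tau_1,\tau_2$ and $\omega$ from Lemma 1. Put $\ell=\lceil m^{1/3}\rceil$ and

$$W=\frac\varepsilon\ell\sum_{h=1}^{\ell}g_ha_{i_h},$$

where the $g_h$ are standard normal variables, the $i_h$ are uniform on $\{1,\dots,2m\}$, and all are independent. Then $E|W|\le EQ(W)\le\varepsilon$. Let $\nu_j^v$ be the image of the product of $\tau_j$ and the law of $W$ under $(y,w)\mapsto yv+w$.

Condition (i) of Lemma 2 holds with $u=\pm v$ and $a=1+3\varepsilon$. For any $x$ and $w$, pairing opposite atoms and using the triangle inequality gives

$$\sum_{j=1}^2\int Q(yv+w-x)\,d\lambda_j(y)\ge4(1-\varepsilon).$$

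Since $\Pr(|W|\le1)\ge1-\varepsilon$, condition (ii) holds with $L=2/\varepsilon$ and $a^*=2(1-\varepsilon)^2$.

For (iii), suppose first that $|\xi|\le\ell\sqrt m$. The two transforms agree unless $|v'\xi|>\omega$. By (3), their mean squared difference is at most $64\exp(-\omega^2m/(5000\ell^2))$.

Suppose next that $|\xi|>\ell\sqrt m$. The indices with $|a_i'\xi|\ge c_0|\xi|/(4\sqrt m)$ contribute at least $c_0\sqrt m\,|\xi|/2$ to Kashin's sum. As $\sum_i(a_i'\xi)^2=2|\xi|^2$, Cauchy's inequality shows that there are at least $c_0^2m/8$ of them. Therefore

$$Ee^{\mathrm i\xi'W}=\left(\frac1{2m}\sum_ie^{-\varepsilon^2(a_i'\xi)^2/(2\ell^2)}\right)^{\ell}\le\left(1-\frac{c_0^2}{16}\big(1-e^{-\varepsilon^2c_0^2/32}\big)\right)^{\ell},$$

and the difference of the two transforms is at most four times this in modulus.

Thus (iii) holds with $\eta^2=64\exp(-2\theta m^{1/3})$, for some $\theta>0$ depending only on $r$. Translations and dilations leave $X=\mathbb R^m$ unchanged. Lemma 2, with $M=\sqrt m$, gives $n+1\ge\exp(2\theta m^{1/3})/(K(r)m^4)$, and the assertion follows. ∎

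We do not know whether the exponent $1/3$ is best possible. For any fixed $r>1$, Theorem 3 supplies a list of length $\exp(O(m\log m))$ for $\mathcal K_m$.[^3]

The example of Dantzig examined in [14] illustrates these results in one dimension. An order $x\in[0,100]$ against a demand $d\in[70,80]$ costs

$$x+2(d-x)^+=d+|d-x|.$$

Removing the unavoidable term $Ed$ leaves a problem with $\alpha=\kappa=1$. For uniform demand the expected value solution is optimal, and for every demand distribution on this interval it is within a factor 2.

Now let $d$ equal 76 with probability $5/6$ and 70 otherwise, and compare this distribution with its reflection about 75. Both have mean 75, variance 5 and optimal value 1. The two expected costs of any order add up to at least $10/3$, so the mean and variance cannot guarantee a ratio below $5/3$. The proof of Theorem 4, applied to the reflected pair used in Theorem 5, shows more: no list differentiable at an interior point guarantees a ratio below 2. Yet by Theorem 3 a finite list of continuous functions guarantees the ratio 1.01.

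To summarize, let $r^*(m,\alpha)$ be the infimum of the ratios that a single finite list can achieve for all problems of asymmetry at most $\alpha$. For $m\ge5$ and $m>\alpha$,

$$\alpha+2-\frac{\alpha+1}{m-3}\ \le\ r^*(m,\alpha)\ \le\ \alpha+2-\frac{\alpha+1}{m+1},$$

and the upper bound requires only the mean. If the condition number is also at most $\kappa$, and $1<r<r_k$, then the least length $N$ of a list achieving $r$ satisfies

$$\left(\frac{\kappa}{Km}\right)^{m-k-2}\le N\le(Km^2\kappa)^{m+1}\qquad(m\ge k+3,\ \kappa\ge Km),$$

with $K$ depending only on $\alpha,k,r$. Among surrogates chosen without knowledge of the problem, the expected value thus has the best possible worst-case guarantee, up to a term of order $m^{-2}$ for fixed $\alpha$.

[^1]: Our lists are not random, and each must work for all distributions. If the list may be drawn at random after the input is fixed, the situation is different, and our lower bounds do not apply. In that model Backurs, Indyk, Price, Razenshteyn and Woodruff [2] find a $(1+\varepsilon)$-approximate Euclidean median of data on a grid from a number of linear measurements polynomial in the dimension and $1/\varepsilon$.

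[^2]: Smoothness of the moment functions also appears as an obstacle in compressive clustering, where it leads to separation assumptions on the cluster centers [10].

[^3]: The exponent $1/3$ also occurs in Klartag and Regev's lower bound [13] for deciding by communication whether a vector lies in a subspace or in its orthogonal complement.
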